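# Underdetermined Free Component Analysis: Recovery Guarantees & Sharp Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Free component analysis (FCA) recovers a mixing matrix from linear mixtures of freely independent random variables. The guarantees of Wu and Nadakuditi require at least as many mixtures as sources, and they left the underdetermined case open. We give a contrast function that covers this case, needs no moments, and tolerates semicircular noise of unknown covariance. With $p$ mixtures, a generic mixing matrix is recovered for *every* choice of up to $(1-o(1))p^2/6$ non-semicircular sources. For rectangular variables the number is $(1-o(1))p^3/24$. Both constants are optimal for any method, whereas classical independent component analysis has no such limit. We also find the exact limit for worst-case mixing matrices in general position. The main tool is a uniqueness theorem for symmetric tensor decompositions with generic directions and arbitrary coefficients, valid up to $1-o(1)$ times the generic rank.

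## 1 Introduction

Independent component analysis (ICA) (Comon, 1994) is a standard method for separating mixed signals. It starts from the model

$$\mathbf z=\mathbf A\mathbf x,\qquad \mathbf A=[\mathbf a_1\ \cdots\ \mathbf a_s]\in\mathbb R^{p\times s},$$

in which the sources $x_1,\dots,x_s$ are independent. The goal is to find $\mathbf A$, up to the order and scale of its columns, from the distribution of $\mathbf z$. The model is *underdetermined* when $s>p$.

### 1.1 Known result: FCA unmixes free variables when $s\le p$

Wu and Nadakuditi (2019) replaced independence by freeness, for both self-adjoint and rectangular variables. They proved that, after whitening, optimizing a sum of free kurtoses or free entropies recovers a mixing matrix of full column rank. Their sources have all moments. The kurtosis method allows at most one source with zero free kurtosis. The entropy method requires finite entropies and allows at most one *Gaussian analog*. This means a semicircular element or, in the rectangular setting, what they call a free Poisson element.

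Their discussion of overdetermined and underdetermined FCA leaves open whether $\mathbf A$ is unique when $s>p$.

### 1.2 Known result: The classical underdetermined theory does not transfer

In ICA, any number of non-Gaussian sources determines $\mathbf A$ (Kagan, Linnik and Rao, 1973; Eriksson and Koivunen, 2004). Wang and Seigal (2024) treat the case of one Gaussian source. This theory rests on Marcinkiewicz's theorem that a polynomial cumulant generating function has degree at most two.

The free version of that theorem is false (Bercovici and Voiculescu, 1995). Thus, although freeness under rotation characterizes the semicircle law (Nica, 1996), the free Darmois–Skitovich theorem fails for three variables (Lehner, 2003).

The closest work to ours is that of Chistyakov and Götze (2011). Without moment assumptions, they describe when two linear forms in free variables are free. They do not determine when an underdetermined mixing matrix is unique.

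### 1.3 Our contribution: From free kurtosis to the free cumulant function

We use the whole cumulant generating function of $\mathbf u^T\mathbf z$. As a function of $\mathbf u$, it is a sum of functions of the single variables $\mathbf u^T\mathbf a_j$. Our contrast measures how well a candidate matrix reproduces this structure.

This function, and the use of its functional equation to force polynomial $R$-transforms, are taken from Chistyakov and Götze. Extracting tensors from its derivatives follows the approach of Comon and Rajih (2006) to classical ICA.

### 1.4 Our main finding: $p$ mixtures identify about $p^2/6$ free sources

Table 1 summarizes Theorems 1 and 4.

**Table 1.** Recovery ranges when no source is constant or a Gaussian analog.

| Guarantee | Self-adjoint | Rectangular | Optimality |
|---|---|---|---|
| Generic $\mathbf A$, all sources at once | $s\le(1-o(1))\frac{p^2}{6}$ | $s\le(1-o(1))\frac{p^3}{24}$ | sharp constants |
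| Given sources, almost every $\mathbf A$ | $s<\frac{(p+1)(p+2)}6$, $(p,s)\ne(6,9)$ | $s<\frac{(p+1)(p+2)(p+3)}{24}$, $(p,s)\neq(4,8)$ | fails above the bound, with noise |
| Every $\mathbf A$ of Kruskal rank $p$, all sources | $s\le\frac{3p-2}2$ | $s\le2p-2$ | exact |
| Every $\mathbf A$, non-polynomial $R$-transforms | all $s$ | all $s$ | no limit |

### 1.5 Insight: Generic directions suffice for tensor uniqueness

The second and third rows reduce to the tensor theorems of Chiantini, Ottaviani and Vannieuwenhoven (2017a) and of Kruskal (1977). The first row does not. There the sources may depend on $\mathbf A$, so we need the decomposition $\sum_jc_j\mathbf a_j^{\otimes d}$ to be unique for *all* coefficients $c_j$.

Special coefficients can destroy uniqueness even for generic directions (Angelini and Chiantini, 2019). The criteria known to us that allow arbitrary coefficients reach at most order $p^{d/2}$; see Chiantini, Ottaviani and Vannieuwenhoven (2017b). Theorem 6 reaches $(1-o(1))p^{d-1}/d!$. Its proof shows that a second decomposition would violate a linear form of Plünnecke's inequality.

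### 1.6 Organization

Section 2 states the results and Section 3 lists open problems. Appendix A constructs the free cumulant function. Appendix B proves the FCA theorems, and Appendix C proves the tensor theorem.

## 2 Main result: Recovery guarantees for underdetermined FCA

### 2.1 Setup and assumptions

#### 2.1.1 The self-adjoint setting

Random variables are self-adjoint operators affiliated with a tracial $W^*$-probability space $(\mathcal X,\varphi)$. They need not have any moments. The law of a variable is its spectral distribution.

#### 2.1.2 The non-self-adjoint setting

Fix projections with $\pi_1+\pi_2=1$ and $\lambda=\varphi(\pi_1)/\varphi(\pi_2)\in(0,1]$. Random variables are affiliated operators $x=\pi_1x\pi_2$, and freeness is with amalgamation over $\operatorname{span}(\pi_1,\pi_2)$. The law of $x$ is the spectral distribution of $xx^*$ in the corner $\pi_1\mathcal X\pi_1$. Here "constant" means zero.

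#### 2.1.3 The mixing model

In either setting, let $p,s\ge2$ and

$$\mathbf z=\mathbf A\mathbf x+\boldsymbol\Gamma\mathbf w. \tag{1}$$

The columns of $\mathbf A\in\mathbb R^{p\times s}$ are nonzero and pairwise non-proportional. The noise $\mathbf w$ is a finite vector of Gaussian analogs, and $\boldsymbol\Gamma$ is an unknown real matrix, possibly zero. The entries of $\mathbf x$ and $\mathbf w$ together form a free family.

We write $\mathbf B\sim\mathbf A$ if $\mathbf B=\mathbf A\mathbf P\mathbf D$, with $\mathbf P$ a permutation matrix and $\mathbf D$ an invertible diagonal matrix. The *Kruskal rank* of $\mathbf A$ is the largest $k\le s$ such that any $k$ columns are independent. We put

$$N_d(p)=\binom{p+d-1}{d}.$$

### 2.2 Cumulant function based FCA

Every variable $x$ has a *free cumulant function* $K_x(t)$, defined for real $t$ near $0$ (Appendix A). For bounded $x$ it equals $\sum_m\kappa_m(x)(\mathrm it)^m$, where the $\kappa_m$ are the free cumulants.

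The *order* of $x$ is the degree of $K_x$ if $K_x$ is a polynomial near $0$, and is $\infty$ otherwise. A variable has order at least $3$ exactly when it is neither constant nor a Gaussian analog. In the rectangular setting its order is then at least $4$. In the FCA statements, $d\ge3$ is an integer, even in the rectangular setting. The first three rows of Table 1 are the cases $d=3$ and $d=4$.

For small $\mathbf u\in\mathbb R^p$, continue $t\mapsto K_{\mathbf u^T\mathbf z}(t)$ analytically along $(0,1]$, and let $\Psi(\mathbf u)$ be its value at $t=1$. This depends only on the law of $\mathbf u^T\mathbf z$. For small $r>0$ and $\mathbf B=[\mathbf b_1\cdots\mathbf b_s]\in\mathbb R^{p\times s}$, define

$$J(\mathbf B)=\inf_{f_1,\dots,f_s,Q}\int_{\|\mathbf u\|<r}\Big|\Psi(\mathbf u)-Q(\mathbf u)-\sum_{k=1}^sf_k(\mathbf u^T\mathbf b_k)\Big|^2\,d\mathbf u. \tag{2}$$

Here the $f_k$ and $Q$ are complex polynomials, with $\deg Q\le2$. We say that *FCA recovers* $\mathbf A$ if, for all sufficiently small $r$, the minimizers of $J$ are exactly the matrices $\mathbf B\sim\mathbf A$.

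**Theorem 1 (Recovery guarantee).** *Assume (1), and suppose that every source has order at least $d$.*

*(a) There is a constant $C_d$, depending only on $d$, with the following property. If the entries of $\mathbf A$ are algebraically independent over $\mathbb Q$ and*

$$s\le\Big(1-C_d\frac{\log^2p}{p}\Big)\frac{p^{d-1}}{d!}, \tag{3}$$

*then FCA recovers $\mathbf A$, whatever the sources and the noise.*

*(b) Suppose $sp<N_d(p)$ and $(d,p,s)\notin\{(3,6,9),(4,4,8),(6,3,9)\}$. Then, for each choice of source laws, FCA recovers Lebesgue almost every $\mathbf A$.*

*(c) If $\mathbf A$ has Kruskal rank $k$ and $2s\le d(k-1)+1$, then FCA recovers $\mathbf A$.*

*(d) If every source has infinite order, then FCA recovers $\mathbf A$.*

The matrices in (a) form a set of full measure that does not depend on the sources.

The next statement covers the square model with one Gaussian analog. It reaches the conclusion of Wu and Nadakuditi without conditions on moments, kurtosis or entropy. Let $J_0$ denote (2) with $Q=0$.

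**Theorem 2 (Square mixing).** *Suppose $\mathbf A$ is invertible, $\boldsymbol\Gamma=0$, no source is constant, and at most one source is a Gaussian analog. Then, for all small $r$, $\mathbf B$ minimizes $J_0$ if and only if $\mathbf B\sim\mathbf A$.*

Uniqueness in this square case also follows from the method of Chistyakov and Götze. We include Theorem 2 to show that the contrast covers the original setting.

### 2.3 FCA identifiability condition and its limits

**Corollary 3 (Identifiability).** *Suppose FCA recovers $\mathbf A$ in (1). Let $\mathbf z'=\mathbf B\mathbf y+\boldsymbol\Gamma'\mathbf w'$ be another such model, with at most $s$ sources of arbitrary laws. If $\mathbf u^T\mathbf z$ and $\mathbf u^T\mathbf z'$ have the same law for every $\mathbf u$, then $\mathbf B\sim\mathbf A$.*

Call a model with bounded sources of order $d$ *ambiguous* if another model, with $s$ bounded sources of order $d$ and mixing matrix $\mathbf B\not\sim\mathbf A$, gives the same joint distribution of $\mathbf z$. No method can recover the mixing matrix in both models.

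**Theorem 4 (Limits of recovery).**

*(a) If $sp>N_d(p)$, there are sources and noise for which the model is ambiguous for almost every $\mathbf A$. If*

$$sp>N_d(p)+\max\{N_2(p)-s,0\}, \tag{4}$$

*the same holds with no noise in either model.*

*(b) If $2s\ge d(p-1)+2$, there is an ambiguous model with $\mathbf A$ of Kruskal rank $p$ and no noise in either model.*

Condition (4) holds as soon as $s>(N_d(p)+N_2(p))/p=p^{d-1}/d!+O_d(p^{d-2})$. Hence (3) is asymptotically sharp, with or without noise.

Only sources of finite order can obstruct recovery, and their laws are very regular.

**Proposition 5.** *A nonconstant self-adjoint variable of finite order has a bounded density, and its support is a compact interval.*

Thus Theorem 1(d) applies to any number of nonconstant self-adjoint sources, each having an atom, a spectral gap or unbounded support.

### 2.4 Tensor uniqueness with arbitrary coefficients

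**Theorem 6.** *Let $d\ge3$ and $q\ge2$ be integers. Put $h=8q^2$ and $n=p-h-7$, and assume*

$$n\ge h,\qquad 1\le s\le\min\{2^{q-1},\,N_d(n)/n\}.$$

*Let the $sp$ coordinates of $\mathbf a_1,\dots,\mathbf a_s\in\mathbb C^p$ be algebraically independent over $\mathbb Q$. Let $\mathbf b_1,\dots,\mathbf b_t\in\mathbb C^p$, with $t\le s$, be nonzero vectors, none proportional to an $\mathbf a_j$. Then there is no relation*

$$\sum_{j=1}^sc_j\mathbf a_j^{\otimes d}+\sum_{k=1}^tc_k'\mathbf b_k^{\otimes d}=0$$

*with all coefficients nonzero.*

## 3 Conclusions and Open Problems

Underdetermined FCA is possible without moment assumptions. Unlike ICA, it has a worst-case limit on the number of sources, and we have determined that limit to leading order. When $s>p$, our results concern the mixing matrix; they do not reconstruct the source operators.

### 3.1 Open Problem: The second-order term

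The relative gap between (3) and (4) is $O_d(\log^2p/p)$. We do not know the exact threshold in Theorem 1(a). In Theorem 1(b), we have not decided the case $sp=N_d(p)$ or the three excluded triples.

### 3.2 Open Problem: Finite matrices and algorithms

Like the guarantees of Wu and Nadakuditi, ours concern exactly free variables and global optima. Error bounds for finite matrices, and an efficient algorithm in the range (3), remain to be found.

## Appendix A. What is the free cumulant function?

### A.1 Self-adjoint variables

Let $G(\zeta)=\int(\zeta-t)^{-1}d\mu(t)$ be the Cauchy transform of the law of $x$. We use the following facts from Bercovici and Voiculescu (1993). The transform $\phi_x(\zeta)=(1/G)^{-1}(\zeta)-\zeta$ is analytic in a truncated cone about the positive imaginary axis. There it is $o(|\zeta|)$ and has nonpositive imaginary part. It determines the law and is additive over free summands.

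Extend $\phi_x$ to the lower cone by reflection. Then $\phi_{cx}(\zeta)=c\phi_x(\zeta/c)$ for real $c\ne0$. Set

$$K_x(t)=\mathrm it\,\phi_x(1/(\mathrm it)),\qquad K_x(0)=0.$$

### A.2 Rectangular variables

Let $G$ be the Cauchy transform of the law of $xx^*$. Define $H$ and the rectangular $R$-transform $C_x$ by

$$H(1/\zeta)=\lambda\zeta G(\zeta)^2+(1-\lambda)G(\zeta),\qquad (1+C_x(w))(1+\lambda C_x(w))=\frac{w}{H^{-1}(w)}, \tag{5}$$

with $C_x(0^-)=0$. We use the following facts from Benaych-Georges (2009; see also 2007, Section 1.1 and Lemma 2.8). The function $C_x$ is analytic in a truncated sector about the negative axis and determines the law. It satisfies $C_{cx}(w)=C_x(c^2w)$. It is additive under rectangular free convolution, which is weakly continuous and gives the law of a sum of bounded free variables.

The last assertion extends to unbounded variables. Indeed, the truncations $x\mathbf 1_{[0,m]}(x^*x)$ remain free, and they differ from the original variables by operators whose supports have trace tending to zero. Set $K_x(t)=C_x(-t^2)$ and $K_x(0)=0$.

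### A.3 Free additivity

In both settings, $K_x$ is continuous near $0$ and real-analytic off $0$. As germs at $0$,

$$K_{cx}(t)=K_x(ct),\qquad K_{x+y}=K_x+K_y\quad\text{for free }x,y.$$

Suppose $K_x(t)=\kappa_1\mathrm it-\kappa_2t^2$. The symmetry $K_x(-t)=\overline{K_x(t)}$ makes $\kappa_1,\kappa_2$ real. Also $\kappa_2\ge0$. In the self-adjoint case this follows from $\operatorname{Im}\phi_x\le0$. In the rectangular case it follows from $C_x(H(1/\zeta))=\zeta G(\zeta)-1\le0$ for large negative $\zeta$. Since $K_x$ determines the law, $x$ is constant or a Gaussian analog, as claimed in Section 2.2.

Additivity and analytic continuation in $t$ show that, on a ball about the origin,

$$\Psi(\mathbf u)=\sum_{j=1}^sK_{x_j}(\mathbf u^T\mathbf a_j)+Q(\mathbf u),\qquad\deg Q\le2. \tag{6}$$

Here $Q=0$ if there is no noise. We take $r$ smaller than the radius of this ball.

### A.4 Variables of finite order

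**Lemma 7.** *For $\sigma$ in a compact subset of $(0,\infty)$ and all sufficiently small real $\varepsilon$, there is a bounded variable with $\kappa_2=\sigma$, $\kappa_d=\varepsilon$, and all other cumulants zero.*

*Proof.* By scaling, take $\sigma=1$. The self-adjoint case is due to Bercovici and Voiculescu (1995); see also Chistyakov and Götze (2011, Corollary 2.4).

For the rectangular case, put $C(w)=w+\varepsilon w^{d/2}$ and $Z(w)=(1+C(w))(1+\lambda C(w))/w$. For $w=\varrho e^{-\mathrm i\theta}$,

$$\frac{\operatorname{Im}Z(w)}{\sin\theta}=\frac1\varrho-\lambda\varrho+O(\varepsilon).$$

The error and its $\varrho$-derivative are $O(\varepsilon)$, uniformly for $\varrho\le2\lambda^{-1/2}$ and $\theta\in[0,\pi]$. So in this range the expression decreases in $\varrho$ and has a single zero $\varrho(\theta)$, which is continuous in $\theta$.

The function $Z$ maps the domain $\{0<\varrho<\varrho(\theta),\ 0<\theta<\pi\}$ into the upper half-plane, and maps its boundary into $\mathbb R\cup\{\infty\}$. It is therefore proper. Its degree is one, because its only pole on the closure is the simple pole at $0$. Let $w=w(\zeta)$ be its inverse, and put

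$$G(\zeta)=\frac{w}{1+\lambda C(w)}.$$

Then $\operatorname{Im}(1/G)=(\varrho^{-1}+O(\varepsilon))\sin\theta>0$. Moreover $\zeta G-1=C(w)$ extends analytically to $\infty$, with real coefficients, and vanishes there. Hence $G$ is the Cauchy transform of a compactly supported probability measure $\nu$.

The Cauchy transform of $t\,d\nu(t)$ is $C(w)$, whose imaginary part is $-\varrho(1+O(\varepsilon))\sin\theta<0$. So $\nu$ is supported in $[0,\infty)$. Finally, (5) gives $H(1/\zeta)=w$, and so the rectangular $R$-transform of this law is $C$. ∎

*Proof of Proposition 5.* Here $R(w)=\phi_x(1/w)$ is a nonconstant real polynomial. By analytic continuation,

$$\zeta G(\zeta)=1+G(\zeta)R(G(\zeta))$$

off the support. Thus $G$ has no zeros there and is bounded on bounded sets. Near $\infty$ it is the local inverse of $1/w+R(w)$. So the support is compact and the density is bounded.

If the support were disconnected, a contour avoiding it would enclose a mass strictly between $0$ and $1$. But that mass equals

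$$\frac1{2\pi\mathrm i}\oint G\,d\zeta=\frac1{2\pi\mathrm i}\oint\Big(-\frac1G+GR'(G)\Big)\,dG,$$

which is an integer. ∎

## Appendix B. Proofs of the main results

### B.1 From the contrast to a tensor relation

By (6) and polynomial approximation, $J(\mathbf B)=0$ whenever $\mathbf B\sim\mathbf A$. Hence the minimizers of $J$ are its zeros. The same holds for $J_0$ when there is no noise.

Given $\mathbf B$, let $I$ be the set of $j$ for which no column of $\mathbf B$ is a nonzero multiple of $\mathbf a_j$. Then $\mathbf B\sim\mathbf A$ exactly when $I=\emptyset$.

For a source $x_j$ of finite order at least $d$, let $g_j=K_{x_j}^{(d)}$. This is a nonzero polynomial.

**Lemma 8.** *Under the assumptions of Theorem 1, suppose $J(\mathbf B)=0$. Then $x_j$ has finite order for every $j\in I$, and*

$$\sum_{j\in I}g_j(\mathbf u^T\mathbf a_j)\,\mathbf a_j^{\otimes d}\in\operatorname{span}_{\mathbb C}\{\mathbf b_1^{\otimes d},\dots,\mathbf b_s^{\otimes d}\}\qquad\text{for all }\mathbf u\in\mathbb R^p. \tag{7}$$

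*Proof.* Let $P$ be a form of degree $m\ge3$ that vanishes at all the $\mathbf b_k$. The operator $P(\partial)$ annihilates $Q$ and each $f_k(\mathbf u^T\mathbf b_k)$. Since $\Psi$ is an $L^2$ limit of sums of such functions,

$$\sum_jP(\mathbf a_j)K_{x_j}^{(m)}(\mathbf u^T\mathbf a_j)=0 \tag{8}$$

on the ball, in the sense of distributions.

Fix $j\in I$. Choose $P$ to be a product of at least three linear forms that vanishes at every $\mathbf b_k$ and every other column of $\mathbf A$, but not at $\mathbf a_j$. Then (8) gives $K_{x_j}^{(m)}=0$ on $(-r\|\mathbf a_j\|,r\|\mathbf a_j\|)$. So $K_{x_j}$ is a polynomial there.

Now take $m=d$. The terms of (8) with $j\notin I$ vanish. Thus every linear functional that annihilates the $\mathbf b_k^{\otimes d}$ also annihilates the sum in (7). This holds for small $\mathbf u$, and hence for all $\mathbf u$ because the $g_j$ are polynomials. ∎

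### B.2 Proof of Theorem 1

Let $J(\mathbf B)=0$, and suppose that $I\ne\emptyset$. We derive a contradiction in each case.

#### B.2.1 Proof of (a)

Put $q=\lceil d\log_2p\rceil+1$, $h=8q^2$ and $n=p-h-7$. Choose $C_d$ so that $C_d\log^2p\ge d(h+7)$ for all $p\ge2$. The right side of (3) is positive, so $p>3(h+7)$ and $n\ge h$. By (3) and Bernoulli's inequality,

$$s\le n^{d-1}/d!\le N_d(n)/n.$$

Also $s\le p^d\le2^{q-1}$.

Choose $\mathbf u$ so that all coefficients in (7) are nonzero, and write the sum as a combination of the $\mathbf b_k^{\otimes d}$. At least $s-|I|$ columns of $\mathbf B$ are multiples of columns $\mathbf a_j$ with $j\notin I$. Rewrite all such terms using those $\mathbf a_j$, collect them, and discard zero terms. The resulting relation involves between $|I|$ and $s$ columns of $\mathbf A$, and at most $|I|$ other vectors. This contradicts Theorem 6.

#### B.2.2 Proof of (b)

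We use Theorem 1.1 of Chiantini, Ottaviani and Vannieuwenhoven (2017a). Under the numerical assumptions of (b), it gives a nonzero polynomial $\Delta$ on $(\mathbb C^p)^s$ with the following property. If $\Delta(\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_s)\ne0$, then $\sum_j\boldsymbol\alpha_j^{\otimes d}$ has symmetric rank $s$, and its $s$ summands are unique up to order.

Put $g_j=1$ for sources of infinite order. Let $F$ be the countable field generated by the coefficients of $\Delta$ and of the $g_j$. Almost every $\mathbf A$ has entries algebraically independent over $F$. For such $\mathbf A$, choose $d$-th roots and set

$$\boldsymbol\alpha_j=g_j(a_{1j})^{1/d}\,\mathbf a_j.$$

The number $\alpha_{1j}^d=g_j(a_{1j})a_{1j}^d$ is a nonconstant polynomial in $a_{1j}$, and $\mathbf a_j=(a_{1j}/\alpha_{1j})\boldsymbol\alpha_j$. So the entries of $\mathbf A$ are algebraic over $F(\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_s)$. The $sp$ coordinates of the $\boldsymbol\alpha_j$ are therefore algebraically independent over $F$, and $\Delta$ does not vanish at them.

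Take $\mathbf u=(1,0,\dots,0)^T$ in (7). Add the terms with $j\notin I$, which already lie in the span. Then $\sum_j\boldsymbol\alpha_j^{\otimes d}$ is a combination of the $s$ tensors $\mathbf b_k^{\otimes d}$. Uniqueness gives $I=\emptyset$.

#### B.2.3 Proof of (c)

Choose $\mathbf u$ as in (a) and add the tensors $\mathbf a_j^{\otimes d}$ with $j\notin I$. This gives a tensor $\sum_{j=1}^sc_j\mathbf a_j^{\otimes d}$ in the span of the $\mathbf b_k^{\otimes d}$, with every $c_j\ne0$. After multiplying by a suitable complex number and taking real parts, we may assume that all coefficients are real.

Kruskal's theorem, in the $d$-way form of Sidiropoulos and Bro (2000), says that this tensor has rank $s$ and unique summands when $dk\ge2s+d-1$. This is the assumed inequality, so $I=\emptyset$.

#### B.2.4 Proof of (d)

By Lemma 8, a source with index in $I$ has finite order. There is no such source. ∎

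### B.3 Proofs of Theorem 2 and Corollary 3

Suppose $J_0(\mathbf B)=0$. Then (8) holds for every $m\ge1$. Since $\mathbf A$ is invertible, the $\mathbf u^T\mathbf a_j$ form a system of coordinates. Differentiating (8) in the $j$-th coordinate gives $P(\mathbf a_j)K_{x_j}^{(m+1)}=0$.

Take $m=1$. No source is constant, so $P$ vanishes at every $\mathbf a_j$, and hence $P=0$. Thus $\mathbf B$ is invertible.

Take $m=2$. Then $P(\mathbf a_j)=0$ whenever $x_j$ is not a Gaussian analog. At most one term remains in (8), so $P$ vanishes at that column too. The common zeros of the quadrics vanishing on a basis are the multiples of the basis vectors. Hence $\mathbf B\sim\mathbf A$, which proves Theorem 2.

For Corollary 3, pad $\mathbf B$ with zero columns until it has $s$ columns. Both models have the same $\Psi$ near $0$. Applying (6) to the second model gives $J(\mathbf B)=0$ for small $r$, so $\mathbf B\sim\mathbf A$. ∎

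### B.4 Proof of Theorem 4

We use centered bounded sources and standard noise variables. Mixed cumulants of free variables vanish, so the $m$-th cumulant tensor of $\mathbf z$ is

$$\sum_j\kappa_m(x_j)\mathbf a_j^{\otimes m}+\mathbf 1_{\{m=2\}}\boldsymbol\Gamma\boldsymbol\Gamma^T.$$

In the rectangular setting, the arguments of the cumulant alternate between entries of $\mathbf z$ and their adjoints. These tensors determine the joint distribution. With sources from Lemma 7, it is enough to match the tensors for $m=2$ and $m=d$.

#### B.4.1 Proof of (a)

Write $N_m=N_m(p)$. Assume (4), and consider the polynomial map

$$\Theta(\mathbf A,\boldsymbol\sigma)=\Big(\sum_j\sigma_j\mathbf a_j^{\otimes2},\ \sum_j\mathbf a_j^{\otimes d}\Big).$$

Fix $\boldsymbol\sigma\in(1,2)^s$ such that, for almost every $\mathbf A$, the differential of $\Theta$ attains its maximal rank at $(\mathbf A,\boldsymbol\sigma)$. The fiber through such a point is locally a manifold of dimension at least $sp+s-N_2-N_d$.

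For almost every $\mathbf A$, the $\mathbf a_j^{\otimes m}$ span a space of dimension $\min(s,N_m)$. Consider the tangent vectors to the fiber for which each $\dot{\mathbf a}_j$ is a multiple $c_j\mathbf a_j$. They are the solutions of

$$\sum_jc_j\mathbf a_j^{\otimes d}=0,\qquad\sum_j(\dot\sigma_j+2c_j\sigma_j)\mathbf a_j^{\otimes2}=0,$$

so they form a space of dimension $(s-N_d)_++(s-N_2)_+$. The dimension of the fiber exceeds this by at least

$$sp-N_d-(s-N_d)_+-(N_2-s)_+.$$

This number is positive by (4) if $s\le N_d$, and it equals $s(p-1)$ otherwise.

So some curve in the fiber changes the direction of a column. A nearby point $(\mathbf B,\boldsymbol\sigma')$ on this curve has $\boldsymbol\sigma'\in(1,2)^s$. It also has $\mathbf B\not\sim\mathbf A$, since the directions of $\mathbf A$ are distinct. Give the two families of sources variances $\boldsymbol\sigma$ and $\boldsymbol\sigma'$, and a common small $\kappa_d=\varepsilon\neq0$.

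If only $sp>N_d$ is assumed, apply the same argument to the second component of $\Theta$ alone. The excess dimension is at least $sp-N_d-(s-N_d)_+>0$. Take all variances equal to one, $\boldsymbol\Gamma=\mathbf I$, and $\boldsymbol\Gamma'=(\mathbf I+\mathbf A\mathbf A^T-\mathbf B\mathbf B^T)^{1/2}$, which exists for $\mathbf B$ near $\mathbf A$.

#### B.4.2 Proof of (b)

Kruskal's bound is known to be sharp for tensors (Derksen, 2013). Here we also need positive variances that match the covariance.

Choose real numbers $\tau_1<\dots<\tau_{2s}$, and put

$$\mathbf v_l=(1,\tau_l,\dots,\tau_l^{p-1})^T,\qquad\gamma_l=\prod_{k\ne l}(\tau_l-\tau_k)^{-1}.$$

The $\gamma_l$ alternate in sign. By Lagrange interpolation, $\sum_l\gamma_lf(\tau_l)=0$ for every polynomial $f$ of degree at most $2s-2$. Since $d(p-1)\le2s-2$, we obtain $\sum_l\gamma_l\mathbf v_l^{\otimes m}=0$ for $m=2$ and $m=d$.

Let $\mathbf A$ consist of the $\mathbf v_l$ with $\gamma_l>0$, and let $\mathbf B$ consist of the others. Both are Vandermonde matrices of Kruskal rank $p$. Give the source at $\mathbf v_l$ the cumulants $\kappa_2=|\gamma_l|$ and $\kappa_d=\varepsilon|\gamma_l|$, with $\varepsilon\ne0$ small. ∎

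## Appendix C. Proof of Theorem 6

### C.1 Three tools

We identify a vector in $V_i=\mathbb C^i$ with a linear form in variables $e_1,\dots,e_i$. Symmetric tensors of order $m$ then become the space $S^mV_i$ of forms of degree $m$. A product of subspaces means the span of the products.

**Derivations.** A derivation of $\mathbb C$ is an additive map $\delta:\mathbb C\to\mathbb C$ satisfying the Leibniz rule. It acts on vectors and forms through their coefficients. We use the following standard fact (Lang, 2002, Chapter VIII, §5).

> **(D)** For a subfield $F\subset\mathbb C$ and $\tau\in\mathbb C^m$, the linear space $\{\delta\tau:\delta|_F=0\}$ has dimension $\operatorname{trdeg}_FF(\tau)$.

**Generic tangent spaces.** We use this case of the theorem of Alexander and Hirschowitz (1995).

> **(AH)** Let $d\ge3$, $i\ge6$ and $si\le N_d(i)$. If $a_1,\dots,a_s\in V_i$ have algebraically independent coordinates, then the sum $\sum_ja_j^{d-1}V_i$ is direct, of dimension $si$.

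The quantity $N_d(i)/i=N_{d-1}(i+1)/d$ increases with $i$. So under the assumptions of Theorem 6, (AH) applies for every $i\ge n$.

**Plünnecke's inequality.** For a finite set $X$, regard $\mathbb C^X$ as an algebra under the coordinatewise product. The next lemma is the argument of Petridis (2011), in the linear form of Lecouvey (2011).

**Lemma 9.** *Let $Y_0\ne0$ and $R$ be subspaces of $\mathbb C^X$, with $R$ spanned by invertible elements. Suppose $\dim Y_0R\le\rho\dim Y_0$. Then some nonzero subspace $Y_1\subset Y_0$ satisfies $\dim Y_1R^k\le\rho^k\dim Y_1$ for all $k\geq1$.*

*Proof.* Choose a nonzero $Y_1\subset Y_0$ minimizing $\rho_1=\dim Y_1R/\dim Y_1$, so that $\rho_1\le\rho$. We claim that $\dim Y_1RW\le\rho_1\dim Y_1W$ for every $W$ spanned by invertible elements.

The claim is trivial for $W=0$. Let $W=W'+\mathbb Cc$ with $c$ invertible, and assume the claim for $W'$. Put $Z=\{y\in Y_1:yc\in Y_1W'\}$. Then

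$$\dim Y_1W=\dim Y_1W'+\dim Y_1-\dim Z.$$

We have $ZRc\subset Y_1RW'$, and $\dim ZR\ge\rho_1\dim Z$ by minimality. Hence

$$\dim Y_1RW\le\dim Y_1RW'+\dim Y_1R-\dim ZR\le\rho_1\dim Y_1W.$$

This proves the claim. Apply it with $W=R^{k-1}$ and use induction on $k$. ∎

### C.2 Setup

Suppose the relation in Theorem 6 exists. Absorbing $d$-th roots of the coefficients, write it as

$$\sum_{v\in X}v^d=0. \tag{9}$$

Here $X=X_A\sqcup X_B$ is an indexed family consisting of nonzero multiples of the $a_j$ and of the $b_k$.

Let $F_0$ be the field generated by the coordinates of the $a_j$, the $b_k$ and the members of $X$. Apply to all these vectors a $p\times p$ matrix $g$ whose entries are algebraically independent over $F_0$, and keep the same names. Working *at level $i$* means keeping only the first $i$ coordinates. Relation (9) holds at every level, and we have the following properties.

1. The coordinates of the $a_j$ are still algebraically independent over $\mathbb Q$.
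2. Every coordinate of every $v\in X$ is nonzero. At each level $i\ge2$, no $b_k$ is proportional to an $a_j$.
3. For every linear map $H:V_i\to V_i$, some derivation satisfies $\delta v=Hv$ at level $i$ for all $v\in X$.

For property 3, use (D) to choose $\delta$ with $\delta|_{F_0}=0$ and $\delta g=(H\oplus0)g$.

Let $\xi_l\in\mathbb C^X$ be the vector of $l$-th coordinates. It is invertible by property 2. At level $i$, define

$$L_i=\operatorname{span}\{v^{d-1}:v\in X\},\qquad T_i=V_iL_i,\qquad M_i=\big(\operatorname{span}\{\xi_1,\dots,\xi_i\}\big)^{d-1}\subset\mathbb C^X.$$

For the standard bilinear form on $\mathbb C^X$,

$$\omega\perp M_i\iff\sum_v\omega_vv^{d-1}=0\text{ at level }i. \tag{10}$$

Applying any derivation to (9) gives

$$\sum_{v\in X}v^{d-1}\,\delta v=0. \tag{11}$$

We will construct a large subspace of $\mathbb C^X$ that barely grows when multiplied by $\operatorname{span}\{\xi_1,\dots,\xi_q\}$, and then contradict Lemma 9.

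### C.3 Step 1: An upper bound on the tangent space

This step is a version of Terracini's lemma. By (D), we may prescribe one $\delta a_j$ arbitrarily and set the others to zero. The derivatives of the absorbed scalars contribute to the $X_A$ terms of (11) only multiples of $a_1^d,\dots,a_s^d$. Hence

$$T_p=\operatorname{span}\{a_1^d,\dots,a_s^d\}+\sum_kb_k^{d-1}V_p.$$

Consider any $m$-dimensional quotient of $V_p$. Let $\overline T$ be the image of $T_p$, and let $\ell$ be the dimension spanned by the images of the $b_k^{d-1}$. Then

$$\dim\overline T\le s+m\ell\le s+ms. \tag{12}$$

At level $i\ge n$, (AH) shows that the $a_j^{d-1}$ are independent and that $\dim T_i\ge si$. With (12), this bounds the restrictions of $M_i$ to the two parts of $X$:

$$\dim M_i|_{X_A}=s,\qquad\dim M_i|_{X_B}\ge s-s/i\qquad(i\ge n). \tag{13}$$

### C.4 Step 2: Choosing a level

Let $\tau_i=\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\xi_1,\dots,\xi_i)$. At level $p$ this field contains the ratios of the coordinates of each $a_j$. So $\tau_p\ge s(p-1)$.

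At level $p-h$, a derivation that kills $X_B$ also kills $X_A$, by (11) and (AH). So (D) gives $\tau_{p-h}\le t(p-h)\le s(p-h)$.

Thus $\tau_p-\tau_{p-h}\ge s(h-1)$, and some $i$ with $p-h<i\le p$ satisfies

$$\tau_i-\tau_{i-1}\ge s(1-1/h). \tag{14}$$

**We fix this $i$ for the rest of the proof.** Note that $i\ge n+8$.

If $\delta$ kills $\xi_1,\dots,\xi_{i-1}$, then (11) at level $i$ and (10) give $\delta\xi_i\perp M_i$. By (D) and (14), these vectors $\delta\xi_i$ form a space of dimension at least $s(1-1/h)$. Since $|X|\le2s$,

$$\dim M_i\le s(1+1/h). \tag{15}$$

### C.5 Step 3: $L_i$ contains no nonzero multiple of $e_i^{d-2}$

Suppose $e_i^{d-2}w_0\in L_i$ with $0\ne w_0\in V_i$. We first use the genericity of the coordinates, in the manner of the theory of generic initial ideals (Green, 1998).

Given $y\in V_i$, choose $H$ with $He_i=y$, and take $\delta$ from property 3. Let $D_H$ be the $\mathbb C$-linear derivation of $\mathbb C[e_1,\dots,e_i]$ that extends $H$. The derivation $\nabla=D_H-\delta$ kills every $v\in X$. Therefore

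$$\nabla\sum_v\omega_vv^{d-1}=-\sum_v(\delta\omega_v)v^{d-1},$$

and so $\nabla L_i\subset L_i$. Since $\nabla e_i=y$, the Leibniz rule gives

$$\nabla^k(e_i^kf)\equiv k!\,y^kf\pmod{e_i}.$$

If $w_0$ is not a multiple of $e_i$, use $k=d-2$ and $f=w_0$. Otherwise use $k=d-1$ and $f=1$. Reduction modulo $e_i$ maps $L_i$ onto $L_{i-1}$, and the powers $y^k$ span $S^kV_i$. In both cases we obtain a nonzero $w\in V_{i-1}$ with $wS^{d-2}V_{i-1}\subset L_{i-1}$. Hence

$$w\,S^{d-1}V_{i-1}\subset T_{i-1}. \tag{16}$$

We now show that (16) is incompatible with (12). The vector $w$ may depend on the $a_j$, so (AH) cannot be applied modulo $w$ directly. We restore genericity by discarding six dimensions and a few of the $a_j$.

Work at level $i-1$ and put $m=i-7$. Then $\dim V_{i-1}=m+6$ and $m\ge n+1\ge33$. Let $\mathcal D$ be the space of derivations that kill the coordinates of $w$. By property 1 and (D), its image under $\delta\mapsto(\delta a_j)_j$ has codimension at most $m+6$ in $V_{i-1}^s$. So the codimensions of the subspaces

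$$E_j=\{\delta a_j:\ \delta\in\mathcal D,\ \delta a_1=\dots=\delta a_{j-1}=0\}\subset V_{i-1}$$

sum to at most $m+6$. Thus the set $\mathcal J=\{j:\operatorname{codim}E_j\le6\}$ satisfies

$$|\mathcal J|\ge s-(m+6)/7.$$

Choose a six-dimensional subspace $U\subset V_{i-1}$, defined over $\mathbb Q$, with $w\notin U$ and $U+E_j=V_{i-1}$ for all $j\in\mathcal J$. This is possible because these are nonempty Zariski open conditions, and rational subspaces are Zariski dense. Let $\Pi:V_{i-1}\to\mathbb C^{m-1}$ be a surjection with kernel $U+\mathbb Cw$ and entries in $\mathbb Q(w)$.

Every $\delta\in\mathcal D$ commutes with $\Pi$. The map $\delta\mapsto(\delta\Pi a_j)_{j\in\mathcal J}$ from $\mathcal D$ is onto, because $\Pi E_j=\mathbb C^{m-1}$ lets us prescribe its components in increasing order of $j$. By (D), the vectors $\Pi a_j$ with $j\in\mathcal J$ have algebraically independent coordinates. By (AH), the image of $T_{i-1}$ under $\Pi$ has dimension at least $|\mathcal J|(m-1)$.

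Let $\overline T$ be the image of $T_{i-1}$ in $S^d(V_{i-1}/U)$. By (16), it contains all multiples of $w$. These form a space of dimension $N_{d-1}(m)$, which $\Pi$ kills. Together with (12), this gives

$$N_{d-1}(m)+\Big(s-\frac{m+6}7\Big)(m-1)\le\dim\overline T\le s+ms.$$

Since $s\le N_d(m-1)/(m-1)=N_{d-1}(m)/d$ and $d\ge3$, it follows that

$$\frac{m(m+1)}6\le\frac{N_{d-1}(m)}3\le N_{d-1}(m)-2s\le\frac{(m+6)(m-1)}7.$$

This says $m^2-23m+36\le0$, which is false for $m\ge33$. Step 3 is proved.

### C.6 Step 4: A large subspace with small growth

Put

$$R=\operatorname{span}\{\xi_1,\dots,\xi_q\},\qquad M=M_{i-1},\qquad Y=\{y\in\mathbb C^X:yR\subset M\}.$$

Note that $q<i$. We claim that

$$\dim Y\ge s\Big(1-\frac{q+1}h\Big). \tag{17}$$

Consider the monomials of degree $d-1$ in $\xi_1,\dots,\xi_i$ that have degree at most $d-3$ in $\xi_i$. If $\omega$ is orthogonal to all of them, then $\sum_v\omega_vv^{d-1}$, at level $i$, is divisible by $e_i^{d-2}$. It is therefore zero by Step 3. By (10), these monomials span $M_i$.

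Choose some of them, $\mu_1,\dots,\mu_\gamma$, forming a basis of $M_i/M$. By (13) and (15), $\gamma\le s/h$. There are scalars $c_{lk}$ such that

$$\xi_l\,\xi_i^{d-2}-\sum_{k=1}^{\gamma}c_{lk}\,\mu_k(\xi_1,\dots,\xi_i)\in M,\qquad l=1,\dots,q. \tag{18}$$

Let $\Xi\subset\mathbb C^X$ be the algebraic set of all $\eta$ for which (18) holds with $\xi_i$ replaced by $\eta$. It is defined over the field $F$ generated by $\xi_1,\dots,\xi_{i-1}$ and the $q\gamma$ numbers $c_{lk}$. It contains $\xi_i$. By (14),

$$\dim\Xi\ge\operatorname{trdeg}_FF(\xi_i)\ge s(1-1/h)-q\gamma\ge s\Big(1-\frac{q+1}h\Big)>0.$$

The projective closure of $\Xi$ meets the hyperplane at infinity in dimension $\dim\Xi-1$. Let $\Xi_\infty\subset\mathbb C^X$ be the cone over this intersection, so that $\dim\Xi_\infty=\dim\Xi$.

Homogenize the equations (18) to degree $d-2$ in $\eta$. The terms $\mu_k$ have smaller degree in $\eta$, so they vanish at infinity. Thus $\xi_l\eta^{d-2}\in M$ for all $\eta\in\Xi_\infty$ and all $l\le q$. In other words, the map $\eta\mapsto\eta^{d-2}$ sends $\Xi_\infty$ into $Y$. This map has finite fibers, which proves (17).

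### C.7 Step 5: The contradiction

We have $i-1\ge n\ge h$. By (13) and (15), the elements of $M$ that vanish on $X_A$ form a space of dimension at most $2s/h$. The same holds for those that vanish on $X_B$. Multiplication by $\xi_1$ embeds $Y$ in $M$ and preserves supports, so the same two bounds hold in $Y$.

By (17), we can therefore choose $Y_0\subset Y$ with

$$\dim Y_0\ge s\Big(1-\frac{q+3}h\Big)>0,$$

such that the restrictions to $X_A$ and to $X_B$ are both injective on $Y_0$. Since $Y_0R\subset M$ and $h=8q^2\ge2q^2+9q+3$,

$$\frac{\dim Y_0R}{\dim Y_0}\le\frac{h+1}{h-q-3}\le1+\frac1{2q}.$$

Lemma 9 gives a nonzero $Y_1\subset Y_0$ with

$$\dim Y_1R^q\le\Big(1+\frac1{2q}\Big)^q\dim Y_1<2\dim Y_1. \tag{19}$$

To obtain the opposite inequality, we separate $X_A$ from $X_B$ at level $q$. There the $a_j^{q-1}$ are linearly independent, because the $a_j$ are generic and $s\le2^{q-1}\le N_{q-1}(q)$.

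Suppose that $b_k^q=\sum_j\beta_ja_j^q$ at this level. By property 2, some linear functional vanishes at $b_k$ and at no $a_j$. Contracting the identity with this functional gives a linear relation among the $a_j^{q-1}$. It forces every $\beta_j=0$, which is impossible since $b_k\ne0$.

So for each $k$, some form of degree $q$ in the first $q$ coordinates vanishes on $X_A$ but not at $b_k$. A generic combination of these forms gives an element $f\in R^q$ that is zero on $X_A$ and nowhere zero on $X_B$.

The space $Y_1R^q$ contains both $Y_1\xi_1^q$ and $Y_1f$. The first has dimension $\dim Y_1$ and restricts injectively to $X_A$. The second vanishes on $X_A$, and it has dimension $\dim Y_1$ because $Y_1$ restricts injectively to $X_B$. Their sum is therefore direct, and

$$\dim Y_1R^q\ge2\dim Y_1.$$

This contradicts (19) and proves Theorem 6. ∎
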